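\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the chi-squared limit behind\\ likelihood-ratio-based confidence intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Sluijterman, Cator and Heskes: the likelihood-ratio statistic for one output of a neural network is asymptotically $\chi^2(1)$, under assumptions that allow a singular information matrix and estimators that converge only at rate $o_p(n^{-1/4})$. The proof has one Taylor expansion and one error term, and a single maximization gives the upper and the lower bound together. The central step of the original proof, a root-$n$ rate for one coordinate of the estimator, is not needed.
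\end{abstract}

\section{Introduction}
Inverting a likelihood-ratio test is a standard way to obtain a confidence interval. The threshold of the test usually comes from the $\chi^2$ limit of \citet{wilks}, whose classical proof inverts the information matrix. In an overparameterized model, that matrix is singular.

\citet{sch} use such intervals for neural networks in their method DeepLR. Their Theorem~1 supplies the $\chi^2(1)$ limit when the loglikelihood is well behaved in just one direction. Two things make its proof laborious. Firstly, the loglikelihood is expanded around two different random points, in two chains of inequalities with four error terms each. Secondly, the assumed rate $o_p(n^{-1/4})$ does not make all these terms negligible. The chains must first be compared to improve the rate of one coordinate to $O_p(n^{-1/2})$, and then be used again.

\paragraph{Contribution}
We prove the same theorem without either step. We linearize one directional score and call the largest error $\eps$. An elementary maximization then gives
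\begin{equation}\label{eq:main}
\bigl|\sqrt{J\,T(c)}-|S|\bigr|\le\eps ,
\end{equation}
where $T(c)$ is the test statistic, and $S$ and $J$ are the score and the observed information in that direction. As $\eps=o_p(\sqrt n)$, the central limit theorem finishes the proof.

\paragraph{Organisation}
Section~\ref{sec:method} describes the setting, the idea, and the related work. Section~\ref{sec:examples} uses toy examples to settle how the assumptions must be read, and Section~\ref{sec:discussion} concludes. The theorem and its complete proof are in Appendix~\ref{app:proof}, which depends only on Subsection~\ref{sec:problem}.

\section{Bounding the likelihood ratio with the score}\label{sec:method}
We fix the notation and the assumptions in Subsection~\ref{sec:problem}. Subsection~\ref{sec:idea} explains the argument, starting from an example in which it is exact. Subsection~\ref{sec:related} compares it with earlier proofs and records what it takes from them.

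\subsection{Problem formulation}\label{sec:problem}
The observations $(X_j,Y_j)$, $j=1,\dots,n$, are i.i.d., and $Y$ given $X$ has density $p_{\theta_0}$. Here $\theta_0$ is an interior point of $\Theta\subset\R^p$. The loglikelihood is $l(\theta)=\sum_j\log p_\theta(Y_j\mid X_j)$, with gradient $\dot l$ (a row vector) and Hessian $\ddot l$. Let $f_\theta(X_0)$ be the network output at an input of interest, and let $c=f_{\theta_0}(X_0)$ be its true value. Put
\[
\Theta_0(c)=\{\theta\in\Theta\mid f_\theta(X_0)=c\},
\qquad
T(c)=2\Bigl(\sup_{\Theta}l-\sup_{\Theta_0(c)}l\Bigr),
\]
and let $\hat\theta$ and $\hat\theta_0$ maximize $l$ over $\Theta$ and $\Theta_0(c)$, respectively. The assumptions of \citet{sch} are the following, with $v$ written for their $\hat n$.
\begin{itemize}
\item[A1:] Near $\theta_0$, the function $l$ is of class $C^3$.
\item[A2:] Both $\hat\theta-\theta_0$ and $\hat\theta_0-\theta_0$ are $o_p(n^{-1/4})$.
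\item[A3:] Some $v\in\R^p$, transversal to the tangent space of $\Theta_0(c)$ at $\theta_0$, satisfies $h^T\ddot l(\theta_0)v=O_p(n\|h\|^2)$ for all $h\in\Theta_0(c)-\theta_0$.
\item[A4:] $-n^{-1}v^T\ddot l(\theta_0)v$ converges in probability to a constant $i>0$.
\end{itemize}
Their statement leaves four regularity conventions implicit. We adopt the same ones, and indicate where their proof uses each.
\begin{itemize}
\item[C1:] Near $\theta_0$, the set $\Theta_0(c)$ is a $C^1$ hypersurface. (They write each nearby $\theta$ as a point of $\Theta_0(c)$ plus a multiple of $v$.)
\item[C2:] The bound in A3 is uniform in $h$. (They apply it to data-dependent $h$.)
\item[C3:] The third derivatives of $l$ are $O_p(n)$, uniformly for $\|\theta-\theta_0\|\le n^{-1/4}$. (This gives the orders of their Taylor remainders.)
\item[C4:] At $\theta_0$, the score of one observation in the direction $v$ has mean $0$ and variance $i$. (They invoke these identities for the central limit theorem.)
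\end{itemize}
C1 gives the words ``tangent'' and ``transversal'' their meaning. Section~\ref{sec:examples} shows that the theorem is false if any one of C2--C4 is dropped. Throughout, we write
\[
S=\dot l(\theta_0)v,\qquad J=-v^T\ddot l(\theta_0)v .
\]

\subsection{High-level idea of the proof}\label{sec:idea}
Write the parameter as $\eta+tv$ with $\eta\in\Theta_0(c)$ and $t\in\R$. Suppose first that each observation consists of a $\mathcal N(\theta_1,1)$ variable and an independent variable whose law depends, in any way, on the other coordinates. We test $\theta_1=c$ and take $v=(1,0,\dots,0)^T$. On every line $t\mapsto\eta+tv$ the score is then exactly $S-Jt$, so
\[
l(\eta+tv)=l(\eta)+St-\tfrac12Jt^2 .
\]
The maximization over $(\eta,t)$ splits in two. The maximum over $\eta$ cancels from $T(c)$, however complicated it is, and the maximum over $t$ gives $J\,T(c)=S^2$.

In general, the score is only within some $\eps$ of $S-Jt$, and the display holds up to an error $\eps|t|$. On the scale allowed by A2 this error need not be small: we only know that it is $o_p(n^{1/4})$. Discarding it would require a better rate for $t$. We keep it instead. It does not involve $\eta$, so the maximization still splits, and its only effect on the maximum over $t$ is to move $|S|$ by at most $\eps$. This is inequality~\eqref{eq:main}.

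\subsection{Related work}\label{sec:related}
We group the earlier proofs by technique. Table~\ref{tab:comparison} summarizes the comparison.

\textit{Classical proofs} expand the loglikelihood in all directions and use the root-$n$ behavior of both estimators (\citealp{wilks}; \citealp[Chapter~16]{vdv}). They require a nonsingular information matrix.

\textit{Submodel proofs} compare each maximizer with a perturbation of the other along a least favorable direction. This sandwich argument was developed by \citet{mv97,mv00}; the vector $v$ is such a direction, and A3 plays the role of their no-bias condition. Their first paper takes the asymptotic normality of the estimator of interest as an input. The second expands the profile loglikelihood with a remainder $o_p((1+\sqrt n|t|)^2)$ and derives the root-$n$ rate from this before treating the likelihood ratio. Sieve versions are given by \citet{shenshi} and \citet{chenpouzo}. These results cover infinite-dimensional models, which we do not consider.

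The proof of \citet{sch} belongs to this group and is the closest to ours. We take from it the coordinates $\eta+tv$ and the aim of making the likelihood factorize approximately in them.

\textit{Bracketing proofs} enclose the loglikelihood between two explicit functions and maximize both. We owe this device to \citet{spok}, and the idea of linearizing the gradient to \citet{as}. Bounds of the form~\eqref{eq:main} are known as square-root Wilks expansions; see \citet{sz}. These works approximate the likelihood in all $p$ directions and assume a positive definite information matrix, so they do not cover A1--A4.

Our addition is the choice of bracket. Both of its sides contain $l(\eta)$ itself, unexpanded, and they differ only in the sign of $\eps|t|$. The first feature removes the need for an invertible matrix. The second removes the need for a rate.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{|l|X|X|l|}
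\hline
Proof & What is approximated & Result on the estimator needed on the way & Matrix inverse\\
\hline
Classical & $l$, in all directions & Root-$n$ rate & Yes\\
Bracketing & $l$ or $\dot l$, in all directions & Localization only & Yes\\
Submodel & $l$, along two random curves & Root-$n$ rate in one coordinate & No\\
This paper & The scalar $\dot l\,v$, once & Localization only (A2) & No\\
\hline
\end{tabularx}
\caption{The ingredients of different proofs of the $\chi^2$ limit.}
\label{tab:comparison}
\end{table}

\section{Toy examples}\label{sec:examples}
The following examples show that C2--C4 are part of the theorem rather than a price paid for the shorter proof. In each, A1--A4 hold, all conventions but one hold, and the conclusion fails. We take $\Theta=\R^p$, $\theta_0=0$ and $c=0$.

\paragraph{Without C2}
Let $Y\sim\mathcal N(\theta_1+\theta_2,1)$, $f_\theta(X_0)=\theta_1$ and $v=(1,0)^T$. For each fixed $h=(0,b)^T$ we have $h^T\ddot l(0)v=-nb=O(n\|h\|^2)$, and A4 holds with $i=1$. We may take $\hat\theta=\hat\theta_0=(0,\bar Y)$, so A2 holds and $T(c)=0$.

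\paragraph{Without C3}
Let $p=1$, $f_\theta(X_0)=\theta$ and $v=1$, so that A3 is trivial. Let $X$ be uniform on $(0,1)$. Given $X$, let $Y=(U,W)$ have independent components $U\sim\mathcal N(\theta,1)$ and $W\sim\mathrm{Ber}(1-e^{-g(\theta,X)})$, where $g\ge0$ is smooth in $\theta$ and $g(0,x)=0$. Almost surely all $W_j$ are zero, and
\[
l(\theta)-l(0)=n\bar U\theta-\tfrac12n\theta^2-\sum_j g(\theta,X_j).
\]
Hence $|\hat\theta|\le2|\bar U|$, and A1 and A2 hold.

Now take $g(\theta,x)=\psi(\theta/x)$, where $\psi\ge0$ is smooth, equals $0$ on $[-1,1]$, and equals $1$ outside $(-2,2)$. The derivatives of $l$ at $0$ are those of the normal model, so A4 and C4 hold with $i=1$. For $|\theta|\ge n^{-3/4}$ we have $l(\theta)-l(0)\le\frac12n\bar U^2-M$, where $M=\#\{j\mid X_j\le\frac12n^{-3/4}\}$ is binomial with mean $\frac12n^{1/4}$. This bound is negative with probability tending to one. In that case $|\hat\theta|<n^{-3/4}$, so $T(c)\le2n^{1/4}|\bar U|=o_p(1)$.

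\paragraph{Without C4}
In the same model, take $g(\theta,x)=\theta^2/2$. The third derivative vanishes and A4 holds with $i=2$, but the score has variance $1$. Here $T(c)=\frac12n\bar U^2$, which is half a $\chi^2(1)$ variable.

\section{Discussion and conclusion}\label{sec:discussion}
The $\chi^2(1)$ limit behind DeepLR follows from a deterministic inequality and the central limit theorem for one sum. The estimators are used only to locate the two suprema near $\theta_0$, and nothing further has to be proved about them.

Like the original theorem, our result concerns the exact statistic in a fixed model. It does not show that a trained network satisfies A1--A4, and it does not address the approximation of $T(c)$ that DeepLR computes.

\subsection{Future work}
Inequality~\eqref{eq:main} suggests two questions.
\begin{itemize}
\item Growing networks: the dimension enters the bound only through $\eps$. For which architectures is $\eps=o_p(\sqrt J)$ when $p$ grows with $n$?
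\item Finite samples: tail bounds for $\eps$, $J$ and the localization, combined with a Berry--Esseen bound for $S$, would give an explicit coverage error.
\end{itemize}

\newpage
\appendix
\section{Proof of theorem}\label{app:proof}

\begin{theorem}[\citealp{sch}]
In the setting of Subsection~\ref{sec:problem}, under A1--A4, the statistic $T(c)$ converges in distribution to $\chi^2(1)$.
\end{theorem}

\begin{proof}
By A4, $J/n\to i>0$ in probability. By C4 and the central limit theorem, $S/\sqrt J$ therefore converges in distribution to $\mathcal N(0,1)$, and $S/J=O_p(n^{-1/2})$.

\medskip\noindent\emph{Step 1: localize.}
Since $v$ is transversal, the map $(\eta,t)\mapsto\eta+tv$ on $\Theta_0(c)\times\R$ has an invertible derivative at $(\theta_0,0)$, and hence a $C^1$ local inverse. So by A2 there are constants $\delta_n=o(n^{-1/4})$, which we may enlarge to satisfy $\delta_n\ge n^{-1/3}$, such that with probability tending to one
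\[
\hat\theta_0\in N:=\{\eta\in\Theta_0(c)\mid\|\eta-\theta_0\|\le\delta_n\},
\qquad
\hat\theta\in B:=\{\eta+tv\mid\eta\in N,\ |t|\le\delta_n\}\subset\Theta .
\]
With probability tending to one, we also have $J>0$ and $|S|/J\le\delta_n$. On the intersection of these events, $T(c)=2(\sup_B l-\sup_N l)$.

\medskip\noindent\emph{Step 2: linearize the score.}
Apply Taylor's theorem to $\theta\mapsto\dot l(\theta)v$ at $\theta_0$. By A1 and C3, uniformly in $\eta\in N$ and $|t|\le\delta_n$,
\[
\frac{d}{dt}\,l(\eta+tv)=S-Jt+(\eta-\theta_0)^T\ddot l(\theta_0)v+O_p(n\delta_n^2).
\]
By A3 and C2, the third term on the right is also uniformly $O_p(n\delta_n^2)$. Thus
\[
\eps:=\sup_{\eta\in N,\ |t|\le\delta_n}\Bigl|\frac{d}{dt}\,l(\eta+tv)-(S-Jt)\Bigr|=O_p(n\delta_n^2)=o_p(\sqrt n).
\]

\medskip\noindent\emph{Step 3: maximize.}
Work on the events of Step~1. Integrating from $0$ to $t$ gives, for all $\eta\in N$ and $|t|\le\delta_n$,
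\[
l(\eta)+q_-(t)\;\le\;l(\eta+tv)\;\le\;l(\eta)+q_+(t),
\qquad
q_\pm(t)=St\pm\eps|t|-\tfrac12Jt^2 .
\]
The maximum of $q_\pm$ over $\R$ is $(|S|\pm\eps)_+^2/(2J)$, where $x_+=\max(x,0)$. For $q_-$ it is attained at a point with $|t|=(|S|-\eps)_+/J\le\delta_n$. Taking the supremum over $(\eta,t)$ and subtracting $\sup_N l$, we get
\[
(|S|-\eps)_+^2\;\le\;J\,T(c)\;\le\;(|S|+\eps)^2 .
\]
This is~\eqref{eq:main}. Hence $\sqrt{T(c)}=|S|/\sqrt J+o_p(1)$, which proves the theorem.
\end{proof}

We close with three comments on the assumptions. The proof above does not depend on them.

C1 is used only to place $\hat\theta$ in $B$, and a tangent space at $\theta_0$ alone suffices for that. Let $\Theta_0(c)$ be, locally, the zero set of a continuous function $F$ that is differentiable at $\theta_0$, scaled so that $\dot F(\theta_0)v=1$. Put $K=1+\|\dot F(\theta_0)\|$. For small $r=\|\theta-\theta_0\|>0$, the values $F(\theta\pm Krv)=\dot F(\theta_0)(\theta-\theta_0)\pm Kr+o(r)$ have opposite signs. The intermediate value theorem then gives $\theta=\eta+tv$ with $\eta\in\Theta_0(c)$ and $|t|\le Kr$.

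C2 may be replaced by the requirement that A3 holds along every data-dependent sequence $h$. One applies it to a maximizer of $|h^T\ddot l(\theta_0)v|$ over the compact set $N-\theta_0$.

Finally, A3 is used only to make that maximum $o_p(\sqrt n)$. This covers the choice that \citet{sch} suggest, namely a vector $v$ for which $Iv$ is normal to $\Theta_0(c)$ at $\theta_0$, where $I=-\mathbb E\,\ddot l(\theta_0)/n$. If the hypersurface is $C^2$ and the Hessian of one observation has finite second moments, then $h^TIv=O(\|h\|^2)$ and $\ddot l(\theta_0)v=-nIv+O_p(\sqrt n)$. The maximum is therefore $O_p(n\delta_n^2+\sqrt n\,\delta_n)=o_p(\sqrt n)$, and the proof applies whether or not A3 itself holds.

\end{document}
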